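# The Computational Cost of Consistent Nonparametric Different-Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Different-feature selection asks which of $D$ features are responsible for the difference between two distributions. Hara et al. (2017) showed that the sparsest $k$-subgraph of a matrix of pairwise Kolmogorov–Smirnov (KS) statistics recovers the $k$ unchanged features when it has a positive margin $\eta$. Their guarantee concerns the exact solution of an NP-hard problem. We determine how much time any method needs to achieve it. For distributions with bounded univariate densities and second moments, and with arbitrary dependence, the answer is

$$\exp\Big(\Theta\Big(\frac{\min\{k,D-k\}}{\eta}\,\log^{3/2}\frac{2D}{k}\Big)\Big)$$

up to polynomial factors, except in polylogarithmic windows at the two ends of the range of $\eta$. A restarted random greedy method attains this bound. The lower bound assumes the randomized Exponential Time Hypothesis and holds for Gaussians with unlimited samples. For arbitrary matrices with the same margin, we show that the optimal power of the logarithm is $2$ instead of $3/2$.

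## 1 Introduction

Given samples from two distributions $p$ and $q$ on $\mathbb R^D$, different-feature selection seeks a set $S^*$ of features whose removal makes the distributions equal. Typical uses are locating faulty sensors and finding genes that separate two populations.

Most methods for this task lead to hard optimization problems. Mueller and Jaakkola (2015) maximize a projected Wasserstein distance. Wang et al. (2023) and Mitsuzawa et al. (2023) optimize kernel statistics over feature weights. Hara et al. (2015, 2017) solve a sparsest $k$-subgraph problem, where $k=D-|S^*|$.

The nonparametric method of Hara et al. (2017) comes with two guarantees. The exact minimizer recovers $S^*$ from polynomially many samples if it beats every competitor by a margin $\eta$. A polynomial-time greedy method approximates a complementary objective, but is not shown to recover $S^*$. This leaves open whether one method can be both fast and consistent. NP-hardness of the general problem does not decide the question, because the instances here have a margin and their weights come from probability distributions.

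We answer the question in terms of

$$\kappa:=\frac{\min\{k,D-k\}}{\eta},\qquad \ell:=\log_2\frac{2D}{k}.$$

Our first contribution is a lower bound. Under the randomized Exponential Time Hypothesis (ETH), no method recovers $S^*$ in time $\exp(o(\kappa\ell^{3/2}))$ when $\eta\ge\ell^2$ and $\kappa\ge\sqrt\ell$. The hard distributions are Gaussian, and the method may use any statistic and any number of samples.

Our second contribution is a matching upper bound. A random greedy method that sees only the empirical KS-matrix takes expected time $O(D^2)\exp(O(\kappa\ell^{3/2}))$, assuming only bounded univariate densities and second moments. On arbitrary matrices the same method has exponent $O(\kappa\ell^2)$, and we prove that this is also optimal. Thus KS-matrices are strictly easier than general inputs when $\ell\to\infty$.

**Notation:** We write $[D]=\{1,\dots,D\}$, and $p_U$ for the marginal of $p$ on $U\subseteq[D]$. For a matrix $H$, put $H(U)=\sum_{i,j\in U}H_{ij}$. The symbols $\|\cdot\|$ and $\preceq$ denote the operator norm and the positive semidefinite order. The letters $c,C$ denote positive constants.

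## 2 Preliminaries

The KS statistic $\mathrm{KS}$ of two laws on $\mathbb R$ is the supremum distance between their distribution functions. Let $p_{ij,\theta}$ be the law of $x_i\cos\theta+x_j\sin\theta$ under $p$. The *KS-matrix* of Hara et al. (2017) is

$$H_{ii}=\mathrm{KS}(p_i,q_i),\qquad H_{ij}=\mathbb E_\theta\,\mathrm{KS}(p_{ij,\theta},q_{ij,\theta})\quad(i\ne j),$$

where $\theta$ is uniform on $[0,\pi]$. Its symmetric empirical version $\hat H$ uses $N$ samples from each distribution and $L$ random angles. It takes $O(D^2LN\log N)$ time to compute.

Randomized ETH asserts that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$. We use the following standard consequence.

**Fact 1.** *Under randomized ETH, no randomized algorithm finds the solution of every uniquely satisfiable 3-CNF formula with $n$ clauses in time $2^{o(n)}$.*

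Indeed, by the sparsification lemma (Impagliazzo et al., 2001), such an algorithm would solve Unique 3-SAT on $n$ variables in time $O(2^{\epsilon n})$ for every $\epsilon>0$. Calabro et al. (2008) proved that the same would then hold for 3-SAT.

## 3 Problem Definition

Throughout, $8\le k<D$ and $\eta\ge1$.

**Problem 1 (Different-Feature Selection with a Margin).** *The inputs are $D,k,\eta$ and samples from $p$ and $q$. It is promised that some $k$-set $T$ satisfies $p_T=q_T$ and*

$$H(T)=0,\qquad H(U)\ge\eta\quad\text{for every $k$-set }U\ne T. \tag{1}$$

*Output $S^*=[D]\setminus T$ with probability at least $2/3$.*

Here $\eta$ is a lower bound on the margin in Theorem 3 of Hara et al. (2017). Exchanging one feature of $T$ shows that $\eta\le2k$. Algorithms may request any number of samples, which they read digit by digit.

We call an instance *strict* if $p_d\ne q_d$ for every $d\in S^*$. Then $T$ is the only maximal set on which $p$ and $q$ agree, which is the identifiability assumption of Hara et al. (2017). Our lower bounds hold for strict instances, while our upper bounds do not require strictness.

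For $B\ge1$, we call an instance *$B$-regular* if every $p_i$ and $q_i$ has a density bounded by $B$ and second moment at most $B$. This does not restrict the dependence between features.

## 4 Solution Algorithm

Put $\tau=\eta/(2k^2)$. We work on the event

$$\max_{i,j}|\hat H_{ij}-H_{ij}|<\tau. \tag{2}$$

This is the accuracy that Hara et al. (2017) require for their exact estimator. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, it holds with probability $0.99$ for $N$ and $L$ polynomial in $D$.

> **Algorithm 1: Restarted Random Greedy Method**
>
> 1. Form the graph $\mathcal G$ on $\{i:\hat H_{ii}\le\tau\}$ with edges $\{i,j\}$ whenever $\hat H_{ij}>\tau$.
> 2. Start a *trial* with $U=\emptyset$ and all vertices of $\mathcal G$ available.
> 3. While a vertex is available, choose one uniformly, add it to $U$, and make it and its neighbors unavailable.
> 4. If $|U|=k$, return $[D]\setminus U$. Otherwise go to step 2.

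Under (2), $T$ is independent in $\mathcal G$. Every independent $k$-set $U$ has $H(U)<2\tau k^2=\eta$ and therefore equals $T$. So the output is always correct. One trial takes $O(D^2)$ time, and it remains to bound the number of trials.

## 5 Theoretical Analysis

The proofs are collected in Appendix A.

### 5.1 Lower Bounds

Let $k=k(D)$ and $\eta=\eta(D)$ be integers computable in time polynomial in $D$. We call an exponent $\Phi(D)$ *admissible* if $\Phi(D)/\log D\to\infty$ and $\Phi(D+1)=O(\Phi(D))$.

**Theorem 1 (Lower bounds).** *Assume randomized ETH and $\eta\ge\ell^2$. In each case below, if $\Phi$ is admissible, then no algorithm solves the stated problem in time $2^{o(\Phi)}$.*

*(a) $\Phi=\kappa\ell^{3/2}$ with $\kappa\ge\sqrt\ell$: Problem 1 on strict, $8$-regular Gaussian instances.*

*(b) $\Phi=\kappa\ell$ with no further condition on $\kappa$: the same problem.*

*(c) $\Phi=\kappa\ell^2$ with $\kappa$ at least an absolute constant $\kappa_0$: finding $T$ from a symmetric matrix $H\in\{0,1\}^{D\times D}$ satisfying (1).*

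The construction encodes blocks of about $\ell$ clauses as rows of a product code. Every false row then disagrees with $\Omega(\ell)$ true columns. An arbitrary matrix can give each disagreement weight $1$. We show that two covariance matrices with bounded diagonals can give it weight of order $\ell^{-1/2}$. This accounts for the difference between (a) and (c).

### 5.2 Upper Bounds

**Theorem 2 (Upper bounds).** *On the event (2), Algorithm 1 returns $S^*$ in expected time $O(D^2e^{C\Phi})$ in the following cases.*

*(a) $\Phi=\kappa\ell^2$, for every symmetric $H\in[0,1]^{D\times D}$ satisfying (1). Here $C$ is absolute.*

*(b) $\Phi=\min\{\kappa\ell^{3/2},\kappa^2\ell\}$, for every $B$-regular instance. Here $C$ depends only on $B$.*

Part (b) rests on a structural property of KS-matrices: a row that is small on a few suitable columns of $T$ is small in mean square on all of $T$. Below, $\mathbb E_j$ denotes the uniform average over $j\in T$.

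**Theorem 3 (Screening).** *For every $B$-regular instance and $\lambda\in(0,1]$, there is an integer $r\le C/\lambda$ with the following property. If $j_1,\dots,j_r$ are independent uniform elements of $T$, then, with probability at least $e^{-5r}$, every $v\in S^*$ with $H_{vj_i}<2\tau$ for all $i$ satisfies*

$$\mathbb E_jH_{vj}^2\le C\big(\lambda+\tau/\sqrt\lambda\big).$$

*The constant $C$ depends only on $B$.*

The bound on $r$ has no logarithmic factor, which is essential for matching Theorem 1(a). The proof uses the average over $\theta$ in the definition of $H$.

## 6 Relation to Current Methods

The greedy method of Hara et al. (2017) runs in polynomial time. By Theorem 1, under randomized ETH neither it nor any polynomial-time replacement has the recovery guarantee of their exact estimator. Enumerating $k$-sets takes $\binom Dk$ steps, and Theorem 2 shows how the margin reduces this cost. We know of no earlier margin-dependent time bounds for this problem.

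The closest combinatorial work is that of Balcan et al. (2013). They find communities by sampling their members, and they show that finding an $(\alpha,\beta)$-cluster with a constant gap is as hard as planted clique. This corresponds to arbitrary matrices with $\eta=\Theta(k)$. Theorem 2(a) is an elementary argument in that tradition and in that of Kleitman and Winston (1982). Theorem 1(c) gives a matching bound from a worst-case assumption over a wide range of margins. Such graph results do not determine the complexity for distributions, as Theorem 2(b) shows.

Several of our tools are borrowed. Grouping clauses is standard in ETH reductions (Chen et al., 2006), and product codes are due to Elias (1954). Lemma 1 is an Esseen-type Fourier bound that compares $H$ with Gaussian-kernel discrepancies (Gretton et al., 2012).

Lemma 2 adapts the barrier method of Batson et al. (2012). Randomized barriers appear in Srivastava and Vershynin (2013) and, with higher-power potentials, in Lee and Sun (2015). Higher-rank and stable-rank versions are due to de Carli Silva et al. (2016) and Cohen et al. (2016). Reis and Rothvoss (2026) give an exponential lower bound on the volume of good sparsifying weights. We need both a saving for summands of small norm and a probability bound under uniform sampling, so we prove the lemma in full.

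## 7 Illustrative Examples

The lower bounds in these examples assume randomized ETH and admissible exponents.

**[Example 1] A constant fraction of features is unchanged.** If $k=\Omega(D)$, then $\ell=O(1)$. Theorems 1(b) and 2(a) give the optimal time $2^{\Theta((D-k)/\eta)}$, up to polynomial factors, with no regularity assumption. (If $\eta<\ell^2$, first increase $\eta$ by a constant factor.) The threshold for polynomial time is $\eta\asymp(D-k)/\log D$.

**[Example 2] Most features change.** Let $k=\lfloor D^a\rfloor$ and $\eta=\lfloor D^b\rfloor$, with rational $0<b<a<1$. The optimal exponent is $D^{a-b}\log^{3/2}D$ for regular distributions and $D^{a-b}\log^2D$ for arbitrary matrices.

**[Example 3] Large margins.** Let $k=\lfloor\sqrt D\rfloor$. If $\kappa$ is a large constant, regular instances take polynomial time, whereas arbitrary matrices take time $D^{\Theta(\log D)}$. If $\kappa\to\infty$, even Gaussian instances take superpolynomial time.

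## 8 Conclusion

Under randomized ETH, consistent different-feature selection on regular distributions has optimal time exponent $\kappa\ell^{3/2}$ whenever $\ell^2\le\eta\le\min\{k,D-k\}/\sqrt\ell$. Gaussians are already the hardest case, and restarting a random greedy method is optimal.

Two gaps remain when $k=o(D)$. Our bounds need not match outside this range of $\eta$. For marginals that are not regular, we only locate the exponent between $\kappa\ell^{3/2}$ and $\kappa\ell^2$.

## Appendix A: Proofs of the Theorems

### A.1 Preliminaries

For $i\ne j$, let $\varphi_{ij}$ be the characteristic function of $(x_i,x_j)$ under $p$ minus that under $q$. For $h\in\mathbb Z$, define

$$M_h(i,j)=\mathbb E\,|\varphi_{ij}(\xi,\zeta)|^2,\qquad \xi,\zeta\ \text{independent }\mathcal N(0,4^h).$$

**Lemma 1.** *If $p$ and $q$ have finite first moments, then*

$$H_{ij}\le\sum_{h\in\mathbb Z}\sqrt{M_h(i,j)},\qquad M_h(i,j)\le4\pi H_{ij}\quad\text{for every }h.$$

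**Proof.** Let $F_\theta$ be the difference of the distribution functions of $p_{ij,\theta}$ and $q_{ij,\theta}$. Put $\varphi_\theta(\omega)=\varphi_{ij}(\omega\cos\theta,\omega\sin\theta)$. The function $F_\theta$ is integrable and right-continuous, and its Fourier transform has modulus $|\varphi_\theta(\omega)/\omega|$. Fourier inversion gives

$$\sup|F_\theta|\le\frac1\pi\int_0^\infty|\varphi_\theta(\omega)|\frac{d\omega}\omega\le\frac1\pi\sum_h\int_1^2|\varphi_\theta(2^h\omega)|\,d\omega,$$

where the bound is trivial if the integral diverges. In polar coordinates,

$$M_h(i,j)=\mathbb E_\theta\int_0^\infty|\varphi_\theta(2^h\omega)|^2\,\omega e^{-\omega^2/2}\,d\omega .$$

Since $\omega e^{-\omega^2/2}\ge1/4$ on $[1,2]$, Cauchy–Schwarz proves the first claim.

For the second, the inequality $\omega e^{-\omega^2/2}\le2/(1+\omega^2)$ gives

$$M_h(i,j)\le\mathbb E_\theta\int_{\mathbb R}\frac{|\varphi_\theta(2^h\omega)|^2}{1+\omega^2}\,d\omega=\pi\,\mathbb E_\theta\iint e^{-2^h|s-s'|}\,dF_\theta(s)\,dF_\theta(s').$$

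The kernel has total variation $2$ as a function of $s$. Integration by parts therefore bounds the inner integral by $2\sup|F_\theta|$ in absolute value. The measure $|dF_\theta|$ has mass at most $2$. ∎

**Lemma 2.** *Let $W_j\succeq0$, $j\in T$, be operators on a separable Hilbert space with $\operatorname{tr}W_j\le1$ and $\|W_j\|\le\beta\le1$. Let $A=\mathbb E_jW_j$, $0<\lambda\le\beta$, $n=\sqrt\beta/\lambda$ and $r=\lceil80n\rceil$. For independent uniform $j_1,\dots,j_r\in T$,*

$$\Pr\Big(A\preceq\lambda I+\frac1n\sum_{i=1}^rW_{j_i}\Big)\ge e^{-5r}.$$

**Proof.** Put $\delta=2/r\le1/(40n)$ and

$$X_i=\lambda I+(1-i\delta)A+\frac1n\sum_{i'\le i}W_{j_{i'}}.$$

The desired event is $X_r\succeq0$. For positive invertible $X$, define

$$Z(X)=X^{-1/2}AX^{-1/2},\qquad \Psi(X)=\lambda\operatorname{tr}Z(X)^2 .$$

Since $Z(X_0)\preceq I$ and $\operatorname{tr}Z(X_0)\le1/\lambda$, we have $\Psi(X_0)\le1$. We construct a biased law for the indices under which $\Psi$ stays small, and then compare it with the uniform law.

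Suppose $X_{i-1}$ is positive invertible with $\Psi(X_{i-1})\le2$.

*Step 1: subtracting $\delta A$.* We have $\|Z(X_{i-1})\|\le\sqrt{2/\lambda}\le\sqrt2\,n$, so $\delta\|Z(X_{i-1})\|<1/20$. Hence $X=X_{i-1}-\delta A$ is positive invertible. Put $Z=Z(X)$ and $\chi_i=\lambda\operatorname{tr}Z^3$.

Each eigenvalue $z$ of $Z$ corresponds to the eigenvalue $z/(1+\delta z)$ of $Z(X_{i-1})$. Since $z^2-z^2/(1+\delta z)^2\le2\delta z^3$,

$$\Psi(X)\le2(20/19)^2\le3,\qquad \Psi(X)\le\Psi(X_{i-1})+2\delta\chi_i. \tag{3}$$

*Step 2: adding $W_j/n$.* Put $V_j=X^{-1/2}W_jX^{-1/2}$ and $u_j=\lambda\operatorname{tr}(V_jZ)$. Then $\mathbb E_jV_j=Z$ and $\mathbb E_ju_j=\Psi(X)$. Because $i\delta\le2$,

$$X^{-1/2}(I+Z)^{-1}X^{-1/2}=(X+A)^{-1}\preceq I/\lambda. \tag{4}$$

Let $K=\beta^{-1/2}$. Every $z\ge0$ satisfies $1\le(1+K)/(1+z)+z/K$. Applying this to $Z$ and using (4),

$$\|V_j\|=\|W_j^{1/2}X^{-1}W_j^{1/2}\|\le\frac{(1+K)\beta}{\lambda}+\frac{\operatorname{tr}(V_jZ)}K\le n(2+u_j).$$

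Thus $(I+V_j/n)^{-1}\preceq I-V_j/(n(3+u_j))$. The operator $Y=Z^{1/2}(I+V_j/n)^{-1}Z^{1/2}$ satisfies $0\preceq Y\preceq Z$, so

$$\Psi(X+W_j/n)=\lambda\operatorname{tr}Y^2\le\lambda\operatorname{tr}(YZ)\le\Psi(X)-\frac{\lambda\operatorname{tr}(V_jZ^2)}{n(3+u_j)}.$$

Choose $j_i$ with density $\rho_j=(3+u_j)/(3+\Psi(X))$ relative to the uniform law. By (3),

$$\mathbb E[\Psi(X_i)\mid\text{past}]\le\Psi(X)-\frac{\chi_i}{6n}\le\Psi(X_{i-1})-\frac{\chi_i}{9n}. \tag{5}$$

*Step 3: the cost of the bias.* Let $(e_a)$ be an orthonormal eigenbasis of $Z$ with eigenvalues $z_a$. Put $w_{ja}=\lambda\langle e_a,V_je_a\rangle/(1+z_a)$. By (4), $\sum_aw_{ja}\le1$. Moreover,

$$u_j=\sum_aw_{ja}z_a(1+z_a),\qquad \mathbb E_jw_{ja}=\frac{\lambda z_a}{1+z_a}.$$

The function $g(u)=(1+u)\ln(1+u)$ is convex, vanishes at $0$, and satisfies $g(z(1+z))\le2z(1+z)^2$. Jensen's inequality gives $\mathbb E_jg(u_j)\le2(\Psi(X)+\chi_i)$. Since $\rho_j\le1+u_j/3$, the relative entropy of this step is

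$$\mathbb E_j[\rho_j\ln\rho_j]\le\mathbb E_jg(u_j/3)\le\tfrac13\mathbb E_jg(u_j)\le2+\chi_i. \tag{6}$$

*Step 4: changing measure.* Stop the construction when $\Psi(X_i)>2$. From then on, freeze the potential, set $\chi=0$, and draw the remaining indices uniformly.

By (5), the potential is a nonnegative supermartingale starting at most at $1$. So the event $\mathcal E$ of never stopping has biased probability at least $1/2$, and $\mathbb E\sum_i\chi_i\le9n$. By (6) and the chain rule, the biased law has relative entropy at most $2r+9n$ with respect to the uniform law.

Let $P$ be the uniform probability of $\mathcal E$. The data processing inequality gives

$$\tfrac12\ln(1/P)-\ln2\le2r+9n .$$

As $n\ge1$ and $r\ge80n$, we get $P\ge e^{-5r}$. On $\mathcal E$, the operator $X_r$ is positive. ∎

### A.2 Proofs

**Proof of Theorem 1:** Take a uniquely satisfiable 3-CNF formula with $n$ clauses. We build an instance whose set $T$ reveals the solution. The construction uses a positive multiple $t$ of $3$ and a positive integer $b$, both fixed in Step 5.

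*Step 1: lines and labels.* Fix a binary linear code $\mathcal C$ of length $6t$, dimension $t$ and minimum distance greater than $t$. It can be built greedily in time $2^{O(t)}$, because $2^{t-1}$ Hamming balls of radius $t$ contain at most $2^{t-1}(6e)^t<2^{6t}$ points. After permuting coordinates, each $t$-bit string is the prefix of exactly one codeword.

Let $P=\lceil3n/t^2\rceil$. Repeating clauses if necessary, split the formula into $Pt$ blocks of $t/3$ clauses. Take $P$ arrays of size $6t\times6t$, and assign the blocks to the first $t$ rows of these arrays. Call each row and each column a *line*. There are $J=12tP\le36n/t+12t$ lines.

A *label* is a line together with a codeword written on it. On a row that carries a block, we allow only codewords whose first $t$ bits consist of a satisfying assignment of that block's variables, followed by zeros. Two labels *conflict* if one of the following holds:

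1. They are different labels of the same line.
2. They both carry blocks and assign different values to some variable.
3. They belong to a row and a column of one array and disagree in the common cell.

Exactly one choice of one label per line is free of conflicts. Indeed, such a choice determines a satisfying assignment, which fixes the upper-left $t\times t$ corner of every array. Each corner has a unique extension with all rows and columns in $\mathcal C$: encode its rows, then encode all columns, and use linearity.

Call these labels *true* and the others *false*. By the minimum distance of $\mathcal C$, each false label has type 3 conflicts with more than $t$ true labels.

For part (b), use only $J=\lceil3n/t\rceil$ rows, each carrying a block, and only conflicts of types 1 and 2. The conflict-free choice is again unique.

*Step 2: the margin.* Make $b$ copies of every label. Let $R$ be a symmetric nonnegative matrix on labels, extended to copies. Suppose that, for some $0<w\le1$ and $0<\Lambda\le bw$:

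- every conflict has weight at least $w$;
- every type 1 conflict has weight at least $1$;
- every false label has total weight at least $\Lambda$ to the true labels.

We claim that every set $U$ of $Jb$ copies containing a false copy satisfies

$$R(U)\ge b\Lambda/8. \tag{7}$$

Suppose not. Then $R(U)<wb^2/8\le b^2/8$. Let $n_g$ be the number of copies in $U$ on line $g$, and let $m_g\le b$ be the largest number of them with one label. Type 1 conflicts give

$$\sum_gn_g(n_g-m_g)<b^2/8 .$$

Hence $\sum_g(n_g-b)_+<b/8$. Since $\sum_gn_g=Jb$, every $n_g$ is at least $7b/8$. It follows that $n_g-m_g\le b/7$, and so $m_g\ge b/2$ on every line.

A conflict between two of these most frequent labels would contribute at least $wb^2/2$ to $R(U)$. They are therefore the true labels. The false copy in $U$ now contributes at least $b\Lambda/2$, a contradiction. This proves (7).

*Step 3: the features.* Assume for now that

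$$Jb\le k,\qquad Jb\,2^t\le D-k. \tag{8}$$

The features are all the copies, $k-Jb$ *idle* features, and enough *shifted* features to reach a total of $D$. Let $T$ consist of the true copies and the idle features, so $|T|=k$.

Suppose that $H$ vanishes on $T\times T$, that $H\ge c_0R$ on copies, and that $H_{ij}\ge c_0$ whenever $i$ is shifted. In all our cases $J\ge\Lambda$. A $k$-set containing a shifted feature then has weight at least $c_0k\ge c_0b\Lambda$. Any other $k$-set $U\ne T$ contains at least $Jb$ copies, including a false one. By (7), the margin is at least $c_0b\Lambda/8$.

For part (c), let $R$ be the indicator of conflicts, with $w=1$ and $\Lambda=t$. Let $H$ equal $R$ on copies, $1$ on pairs involving a shifted feature, and $0$ elsewhere.

*Step 4: Gaussian realization for (a) and (b).* Associate three vectors with each label $a$.

- The vector $e_a$ is the standard basis vector indexed by the line of $a$.
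- The vector $\sigma_a$ is indexed by variables. Its entries are $\pm t^{-1/2}$, according to the assigned value, on the variables of the block of $a$, and zero elsewhere. It is zero if $a$ carries no block.
- The vector $f_a$ is indexed by lines. At a line crossing that of $a$, its entry is $t^{-1/2}$ times the bit of $a$ in the common cell, with sign $+$ if $a$ is a row label and $-$ if it is a column label. Its other entries are zero. In part (b), $f_a=0$.

Writing $|\sigma_a|$ for the entrywise absolute value, define

$$\begin{aligned}
\Gamma^+_{aa'}&=\langle e_a,e_{a'}\rangle+\langle|\sigma_a|,|\sigma_{a'}|\rangle+\tfrac12\langle e_a+f_a,e_{a'}+f_{a'}\rangle,\\
\Gamma^-_{aa'}&=\mathbb I(a=a')+\langle\sigma_a,\sigma_{a'}\rangle+\tfrac12\langle e_a-f_a,e_{a'}-f_{a'}\rangle.
\end{aligned}$$

Both matrices are positive semidefinite. Their diagonals are at most $6$, because $\|\sigma_a\|^2\le1$, $\|f_a\|^2\le6$ and $e_a\perp f_a$.

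The difference $\Delta=\Gamma^+-\Gamma^-$ is a sum of three terms. The first is the indicator of a type 1 conflict. The second is $2/t$ times the number of variables on which the labels disagree. The third is $\langle e_a,f_{a'}\rangle+\langle f_a,e_{a'}\rangle$, which equals $\pm t^{-1/2}$ on type 3 conflicts and zero elsewhere.

The first two terms are nonnegative and vanish on row–column pairs, so there is no cancellation. Also, $\Delta$ vanishes on all nonconflicting pairs, including the diagonal. Thus $R=|\Delta|$ has the three properties in Step 2 with $w=1/t$, and with $\Lambda=\sqrt t$ in (a) and $\Lambda=1$ in (b).

Extend $\Gamma^\pm$ to copies, and by zero to the other features. Let $\boldsymbol s$ be the indicator vector of the shifted features, and set

$$p=\mathcal N(0,I+\Gamma^+),\qquad q=\mathcal N(\boldsymbol s,I+\Gamma^-).$$

These distributions are computed without knowing the solution, and $p_T=q_T$.

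For two copies $i,j$, the projections at angle $\theta$ are centered Gaussians. Their variances lie in $[1,13]$ and differ by $\Delta_{ij}\sin2\theta$. Comparing their distribution functions at the point $1$ gives $H_{ij}\ge c_0|\Delta_{ij}|$ for an absolute $c_0\in(0,1]$.

If $i$ is shifted, the two projections have the same variance, at most $13$. Their means differ by at least $1/\sqrt2$ for $\theta\in[0,\pi/4]$. After decreasing $c_0$, we have $H_{ij}\ge c_0$ for all $j$, including $j=i$. Hence Step 3 applies.

*Step 5: parameters.* Write $\Phi=\kappa\ell^\gamma$, where $\gamma=3/2,\,1,\,2$ in (a), (b), (c). In each case $\Lambda=t^{\gamma-1}$. Choose the least $D$ with $\Phi(D)\ge C_2n$, and set

$$t=3\lceil c\ell\rceil,\qquad b=\lceil C_1\eta/\Lambda\rceil,\qquad C_1=16/c_0 .$$

Here $c\le1/3$ is a small constant and $C_2$ is a large one. Admissibility gives $\Phi(D)=O(n)$ and $D=2^{o(n)}$.

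We have $t\le\ell+3\le4\ell$, so $C_1\eta\ge t^2\ge\Lambda^2/w$. Therefore $\Lambda\le bw$, as Step 2 requires, and $b\le2C_1\eta/\Lambda$. The margin is at least $c_0b\Lambda/8\ge2\eta$.

To verify (8), put $m=\min\{k,D-k\}=\kappa\eta$. Then

$$\frac{Jb}m\le\frac{2C_1J}{\kappa\Lambda}\le\frac{72C_1n}{\kappa t^\gamma}+E\le\frac{72C_1}{(3c)^2C_2}+E,$$

where the remainder $E$ is as follows.

- In (a), $E=24C_1\sqrt t/\kappa\le24C_1(\sqrt{3c}+\sqrt3/\kappa)$. Here $\kappa\to\infty$, since $\Phi\le\kappa^4$.
- In (b), $E=2C_1/\kappa$. Here $\kappa\to\infty$, since $\ell=O(\log D)$.
- In (c), $E=24C_1/\kappa\le24C_1/\kappa_0$.

Choose $c$ small and $\kappa_0$ large, and then $C_2$ large. For large $n$ we obtain $Jb\le m/32$. Since $2^t\le8\cdot2^\ell$, it follows that $Jb\,2^t\le mD/(2k)\le D-k$. This proves (8).

*Step 6: the reduction.* The instance is built in time polynomial in $D$ and $n$. In (c), an algorithm with time $2^{o(\Phi)}$ finds $T$, and hence the solution, in time $2^{o(n)}$. This contradicts Fact 1.

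In (a) and (b), suppose an algorithm has time bound $\mathcal T=2^{o(\Phi)}$. Obtain $q'$ from $q$ by adding $\varepsilon>0$ to the mean of every false copy. For sufficiently small $\varepsilon$, the pair $(p,q')$ is strict and $8$-regular, has margin at least $\eta$, and has the same set $T$. Moreover, $\mathcal T$ samples from $q'$ and from $q$ are within total variation distance $0.01$. So the algorithm finds $T$ with probability at least $0.65$ when run on $(p,q)$. The reduction never needs to construct $q'$.

The algorithm reads at most $\mathcal T$ digits of at most $\mathcal T$ samples. For these explicit nonsingular Gaussians, such digits can be generated with total variation error $0.01$ in time polynomial in $\mathcal T$ and $D$. We check the resulting assignment and repeat a constant number of times. This again contradicts Fact 1. ∎

**Proof of Theorem 2:** We show that one trial ends at $T$ with probability $\Omega(e^{-C\Phi})$. The proof of (b) uses Theorem 3, which is proved afterwards.

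*Step 1: neighbors in $T$.* Let $v\in S^*$ be a vertex of $\mathcal G$. Exchanging $v$ with an element of $T$ gives $\eta\le H_{vv}+2\sum_{j\in T}H_{vj}$. The diagonal entry and all nonedges have weight below $\eta/k^2$. Since $k\ge8$,

$$\sum_{j\in T,\ j\sim v}H_{vj}\ge\eta/4. \tag{9}$$

In particular, $v$ has at least $\eta/4$ neighbors in $T$.

*Step 2: finishing a trial.* Suppose the current set $U$ lies in $T$ and $s$ vertices of $S^*$ are available. We claim that the trial succeeds with probability at least $e^{-4s/\eta}$.

We use induction on the number $a$ of available vertices of $T$. If $s=0$, success is certain. Otherwise, all neighbors in $T$ of an available $v\in S^*$ are available, so $a\ge1$. By (9), a uniform available vertex of $T$ has on average at least $s\eta/(4a)$ available neighbors. By induction and Jensen's inequality, the success probability is at least

$$\frac a{a+s}\exp\Big(-\frac{4s}\eta+\frac sa\Big)\ge e^{-4s/\eta}.$$

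If $k\ge D/2$, the claim gives success probability at least $e^{-4\kappa}$, which proves both parts. From now on let $k<D/2$, so that $\kappa=k/\eta\ge1/2$.

*Step 3: thinning.* Realize the trial by independent uniform draws from $[D]$, ignoring unavailable ones. Any given $r$ draws all lie in $T$ with probability $(k/D)^r\ge e^{-r\ell}$. Conditionally on this, they are independent and uniform on $T$.

Suppose that $U\subseteq T$ and that every available $v\in S^*$ has at least $\alpha k$ neighbors in $T$, where $0<\alpha\le1$. After $r=\lceil\ell/\alpha\rceil$ further draws from $T$, the expected number of available vertices in $S^*$ is at most $De^{-\ell}\le k$. Step 2 and Jensen's inequality give success probability at least

$$\exp(-2\ell^2/\alpha-4\kappa). \tag{10}$$

By (9), we may take $\alpha=1/(4\kappa)$ at the start of the trial. This proves (a).

*Step 4: screening.* Let $\lambda\in(0,1]$ be chosen below. If $k\le1/\lambda$, the first $k$ draws enumerate $T$ with probability $k!/D^k\ge e^{-k\ell}\ge e^{-\ell/\lambda}$. This suffices for both of our choices of $\lambda$.

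Otherwise $\tau=1/(2\kappa k)\le\lambda/\kappa$. By Theorem 3, with probability $e^{-O(\ell/\lambda)}$ the first $O(1/\lambda)$ draws lie in $T$ and every $v\in S^*$ that is still available satisfies

$$\mathbb E_jH_{vj}^2\le C(\lambda+\sqrt\lambda/\kappa).$$

Let $\alpha_v$ be the fraction of $T$ adjacent to such a $v$. By (9) and Cauchy–Schwarz,

$$\frac1{16\kappa^2}\le\alpha_v\,C(\lambda+\sqrt\lambda/\kappa). \tag{11}$$

If $\kappa<\sqrt\ell$, take $\lambda=c/\kappa^2$ with $c$ sufficiently small. Then (11) is impossible, so no vertex of $S^*$ remains available. The success probability is at least $e^{-O(\kappa^2\ell)}$.

If $\kappa\ge\sqrt\ell$, take $\lambda=1/(\kappa\sqrt\ell)\ge\kappa^{-2}$. Then (11) gives $\alpha_v\ge c\sqrt\ell/\kappa$. Combining the screening probability with (10), the success probability is at least $e^{-O(\kappa\ell^{3/2})}$. This proves (b). ∎

**Proof of Theorem 3:** Let $\mu=(p+q)/2$ and $y=d(p-q)/d\mu$, so that $|y|\le2$. We work in the complex Hilbert space $L^2(\mu)$.

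For $j\in T$ and $h\in\mathbb Z$, let $W_j^h$ be the average, over $\zeta\sim\mathcal N(0,4^h)$, of the rank-one projection onto the unit vector $e^{-\mathrm i\zeta x_j}$. It is positive, has trace $1$, and has integral kernel $\exp(-4^h(x_j-x_j')^2/2)$. The density bound and Schur's test give

$$\|W_j^h\|\le\beta_h:=\min\{1,3B2^{-h}\}.$$

For $v\in S^*$, put $a_{v,\xi}=y\,(e^{\mathrm i\xi x_v}-1)$. Since $p_j=q_j$ for $j\in T$,

$$\int a_{v,\xi}\,e^{\mathrm i\zeta x_j}\,d\mu=\varphi_{vj}(\xi,\zeta)-\varphi_{vj}(0,\zeta)=\varphi_{vj}(\xi,\zeta).$$

With $\xi\sim\mathcal N(0,4^h)$, this identity and the second-moment bound give

$$M_h(v,j)=\mathbb E_\xi\langle a_{v,\xi},W_j^ha_{v,\xi}\rangle,\qquad \mathbb E_\xi\|a_{v,\xi}\|^2\le4\min\{4,4^hB\}. \tag{12}$$

Set $\lambda_h=\lambda2^{-h/4}$, and call $h$ *active* if $\lambda_h<\beta_h$. For active $h$,

$$1\le n_h:=\sqrt{\beta_h}/\lambda_h\le\sqrt{3B}\,2^{-|h|/4}/\lambda .$$

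So there are at most $C\log(2/\lambda)$ active indices, and $r:=\sum_{h\text{ active}}\lceil80n_h\rceil\le C/\lambda$.

Split the $r$ draws into separate batches of sizes $\lceil80n_h\rceil\le81n_h$, and apply Lemma 2 to each batch. By independence, with probability at least $e^{-5r}$,

$$\mathbb E_jW_j^h\preceq\lambda_hI+\frac1{n_h}\sum_{i\in\text{batch }h}W^h_{j_i}\qquad\text{for every active }h.$$

For inactive $h$, we always have $\mathbb E_jW_j^h\preceq\beta_hI\preceq\lambda_hI$. These inequalities do not involve $v$.

Now let $v\in S^*$ satisfy $H_{vj_i}<2\tau$ for all $i$. Lemma 1 gives $M_h(v,j_i)\le8\pi\tau$. Evaluating the operator inequalities at $a_{v,\xi}$ and using (12),

$$\mathbb E_jM_h(v,j)\le16B\lambda\,2^{-|h|/4}+648\pi\tau\,\mathbb I(h\text{ active}).$$

Finally, Lemma 1 and Minkowski's inequality give

$$(\mathbb E_jH_{vj}^2)^{1/2}\le\sum_h\big(\mathbb E_jM_h(v,j)\big)^{1/2}\le C\sqrt\lambda+C\sqrt\tau\log(2/\lambda).$$

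Squaring and using $\log^2(2/\lambda)\le C/\sqrt\lambda$ completes the proof. ∎
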